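# Excitatory networks of networks with response failures can oscillate with exponentially long periods

Claude

*Autonomous unpublished manuscript*

**Networks of networks whose links are all excitatory and supra-threshold are shown to reproduce the dynamics of any Boolean network of bounded in-degree, using only stochastic response failures. The setting is the discrete-time model of Goldental, Uzan, Sardi and Kanter, with memory of the last stimulation, a recovery time of at least six steps and sufficiently weak spontaneous stimulation. The topology is designed and the initial activity is prepared, after which the network runs without control. A strongly connected network of $n$ sub-networks, with bounded delays and at most two inputs per neuron, then sustains an oscillation of period $2^{\Omega(n)}$. This order is optimal among on-off modes that can be restarted from any window of bounded length. The oscillation lasts forever in the deterministic mean-field equations, and for a time exponential in the sub-network size in the randomly wired stochastic network. Predicting the solutions of the equations is PSPACE-hard.**

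A neuron that is stimulated too soon after its previous stimulation may fail to respond. Goldental et al. derived mean-field equations for networks of such neurons and solved them numerically [1,2]. For four coupled sub-networks they found an intrinsic rhythm together with modes set by the loops of the topology [1]. The usual guide to loop modes is the greatest common divisor (GCD) of the loop lengths, which predicts a single zero-lag cluster when it equals one [3]. Refractoriness can alter these clusters [4], and excitatory delays can produce in-phase and out-of-phase oscillations [5]. Here we ask how diverse the modes of the model of ref. 1 can be.

Exponentially long cycles and timers are known for threshold units with weights of both signs [6,7], and reliable computation by randomly wired bundles of noisy gates goes back to von Neumann [8]. These constructions start from negation and from thresholds that let many inputs outvote a few. Threshold networks with positive weights are monotone [9], and the conditional blocking of spikes has been proposed as a function specific to inhibition [2]. The present model has neither inhibition nor voting: a single stray spike stimulates every neuron it reaches. We prove that response failures can replace both. The bundle architecture is von Neumann's, selection of the first spike is the basic operation of race logic [10], and logic by interacting pulses is familiar from excitable media [11]. The new ingredients are a clock that removes its own stray spikes and a negation gate driven by that clock.

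## Results

**The model.** Time is measured in units of the elementary delay $d$. A *topology* is a finite directed multigraph with positive integer delays. Each vertex is a sub-network of $N$ neurons. Each link is an independent, uniformly random one-to-one connection between two sub-networks, fixed for all time.

A neuron is stimulated when a presynaptic spike arrives. It is also stimulated spontaneously, independently with probability $\varepsilon=f_{ext}d$ per step. If its previous stimulation was $u$ steps earlier, it fires with probability

$$\varphi(u)=\min(u/M,1),\qquad M=(f_cd)^{-1},\tag{1}$$

where $f_c$ is the critical frequency. This is the default case $\alpha=0$ of ref. 1, which uses $M=10$. We assume that $M\ge6$ is an integer.

The mean-field equations (Eqs. S5 of ref. 1, without their finite-size noise) give the firing fraction $R_g$ of sub-network $g$:

$$
\begin{aligned}
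p_g(t)&=1-(1-\varepsilon)\prod_{\text{links }g'\to g}\big[1-R_{g'}(t-\text{delay})\big],\\
\chi_g(t)&=1-\sum_{u=1}^{M-1}[1-\varphi(u)]\,p_g(t-u)\prod_{v=1}^{u-1}[1-p_g(t-v)],\\
R_g(t)&=p_g(t)\chi_g(t).
\end{aligned}\tag{2}
$$

These equations neglect temporal correlations in the input of a neuron. We do not assume that they approximate the stochastic network, and we prove the result for both systems.

**Attainable modes.** Divide time into *cycles* of $L=M+1$ steps. Write $(j,u)$ for the time $jL+u$, where $u\in\{0,\dots,M\}$ is the *phase*. A cycle encodes the bit 1 by a single spike at phase 0, and the bit 0 by a single spike at phase 1. A *clock* encodes 1 in every cycle.

**Theorem.** *Fix integers $M\ge6$ and $k\ge1$, and let $\eta_0>0$. There are $\eta\in(0,\eta_0)$, $\varepsilon_0>0$, $c>0$ and positive integers $C$, $q$, with $Q=qL$, such that the following holds.*

*Let each coordinate of $F:\{0,1\}^m\to\{0,1\}^m$ depend on at most $k$ variables. There is a strongly connected topology with loop GCD one, at most $Cm$ sub-networks, at most two links into each, and delays at most $C$. It contains $2m$ distinguished sub-networks, the registers $\mathsf B_1,\dots,\mathsf B_m,\mathsf C_1,\dots,\mathsf C_m$.*

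*For $x\in\{0,1\}^m$, the target activity in cycle $j\ge0$ is that $\mathsf B_a$ encodes bit $a$ of $F^{\lfloor j/q\rfloor}(x)$ and $\mathsf C_a$ encodes 1. Call a step accurate if the firing fraction of every register is within $\eta$ of its target, 0 or 1. Let $0\le\varepsilon\le\varepsilon_0$. Suppose that the output of the registers is prescribed, and accurate, during any $2Q$ consecutive nonnegative steps, with an arbitrary earlier history, and is free afterwards.*

*(i) Under Eqs. (2), all later steps are accurate.*

*(ii) With probability at least $1-2me^{-cN}$ the wiring has the following property. For every $x$, every such preparation and every $T$, the next $T$ steps of the stochastic network are all accurate with probability at least $1-2mTe^{-cN}$.*

In particular, the tolerated noise $\varepsilon_0$ depends on neither $m$ nor $N$.

**Corollary.** *Fix $M\ge6$, a sufficiently small $\varepsilon$, and prepared initial activity as above.*

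*(a) For every large $n$, a topology with at most $n$ sub-networks sustains a target of least period $2^{\Omega(n)}$, in the sense of (i) and (ii).*

*(b) For every large $n$, one topology with at most $n$ sub-networks sustains $2^{\Omega(n)}$ periodic targets, no two of which are time shifts of each other.*

*(c) Given a topology and initial data for Eqs. (2), it is PSPACE-hard to distinguish whether the rate of a given sub-network at phase 0 ever exceeds $3/4$ or always stays below $1/4$.*

**Analytical approach.** The construction consists of trees of neurons, directed towards the root. Inside a tree we use local time, in which a link has a *shift* $s\in\{-1,0,1\}$ and delivers at time $t$ the spike emitted at $t-s$. Shifts are 0 unless stated. They are converted to positive delays below.

We treat two cases together: a stochastic tree with deterministic spike trains at its leaves, and Eqs. (2) on a tree with given rates at its leaves. In both cases time runs over all integers, and $Z(t)$ denotes the firing probability of node $Z$. Let $X,X'$ be its shifted inputs, with $X'=0$ if it has only one, and let $p$ be its stimulation probability. For $1\le u\le M$,

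$$1-p(t)=(1-\varepsilon)[1-X(t)][1-X'(t)],\tag{3}$$

$$p(t)-\sum_{v=1}^{M-1}p(t-v)\le Z(t)\le p(t),\tag{4}$$

$$Z(t)\le\varphi(u)p(t)+1-p(t-u),\tag{5}$$

$$Z(t)\le X(t)\,\psi_u\big(X'(t-u)\big)+X'(t)\,\psi_u\big(X(t-u)\big)+\varepsilon,\tag{6}$$

where $\psi_u(y)=\min\{1,\varphi(u)+1-y\}$.

In the stochastic tree the two inputs are independent, which gives Eq. (3). A failure requires a stimulation in the preceding $M-1$ steps, which gives Eq. (4). Decide each response by a fresh uniform random number $U\in[0,1]$. After a stimulation at $t-u$, a spike at $t$ requires $U\le\varphi(u)$. This gives Eq. (5) and, by independence of the inputs, Eq. (6). For Eqs. (2), the same relations follow from

$$1-\sum_{v=1}^{M-1}p(t-v)\le\chi(t)\le\psi_u\big(p(t-u)\big).$$

The choice $L=M+1$ ensures that the $M-1$ steps before $(j,0)$ are exactly $(j-1,2),\dots,(j-1,M)$. Hence correctly encoded bits in different cycles do not interfere.

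We measure errors by

$$\operatorname{off}(X)=\sup_{j,\;2\le u\le M}X(j,u),\qquad g_j(X,b)=|X(j,0)-b|+|X(j,1)-(1-b)|.$$

If $X$ should encode the bits $b_j$, put $\operatorname{err}(X)=\operatorname{off}(X)+\sup_jg_j(X,b_j)\le3$. For a clock we also distinguish the phases:

$$e_0(X)=\sup_j[1-X(j,0)],\qquad e_u(X)=\sup_jX(j,u)\ \ (u\ge1),\qquad |X|=\sum_{u=0}^Me_u(X).$$

For a clock, $\operatorname{err}(X)\le|X|\le L\operatorname{err}(X)$.

All parameters are functions of one integer $r$, chosen large in terms of $M$, $k$ and $\eta_0$:

$$h=r^4,\qquad \rho=1-1/M,\qquad \varepsilon_0=\delta=\rho^{h-1},\qquad \eta=e^{-r^3}.$$

We write $A\lesssim B$ for $A\le r^{O(1)}B$. Constants in $O(\cdot)$ depend only on $M$ and $k$.

Four elementary trees are used.

- A *merge* is a node with two inputs.
- A *filter* is a chain of $h$ nodes with one input each. It removes the second of two consecutive spikes.
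- A *selector* is a merge followed by a filter. It keeps the earlier spike of a cycle, and so computes OR.
- A *sweep* has a main input $X=Z_0$ and clock inputs $Y_1,\dots,Y_h$. Its node $Z_i$ receives $Z_{i-1}$, and receives $Y_i$ with shift $+1$. The node $Z_h$ is followed by a filter.

A sweep repeatedly stimulates at phase 1, which erases the spikes of $X$ at phases $2,\dots,M$. Its drawback is that stray spikes of the $Y_i$ enter, one phase later.

**Lemma 1.** *For a selector with inputs $X,X'$ and output $V$, put $\kappa=\operatorname{off}(X)+\operatorname{off}(X')+\delta$. Then $\operatorname{off}(V)\lesssim\kappa$ and*

$$g_j(V,1)\lesssim[1-X(j,0)][1-X'(j,0)]+\kappa,\qquad g_j(V,0)\lesssim g_j(X,0)+g_j(X',0)+\kappa.\tag{7}$$

*For a sweep with output $Z$, put $\sigma=\delta+\sum_i|Y_i|$. Then $\operatorname{off}(Z)\lesssim\sigma$ and*

$$Z(j,u)\le\sum_ie_{u-1}(Y_i)+X(j,u)\sum_ie_0(Y_i)+3h\delta\qquad(2\le u\le M),\tag{8}$$

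$$g_j(Z,1)\lesssim1-X(j,0)+\sum_{u=2}^MX(j-1,u)+\sigma,\qquad g_j(Z,0)\lesssim X(j,0)+\sigma.\tag{9}$$

The proof is given in the Supplementary.

**A self-correcting clock.** Merging two clocks repairs missing spikes, but it multiplies the bound on stray spikes at phase $u$ by $2\varphi(u)$. This factor is below one at early phases and equals two at phase $M$. We therefore use sweeps to move the errors through all the phases. What matters is then the geometric mean

$$\gamma=\Big[\prod_{u=1}^M2\varphi(u)\Big]^{1/M}=\frac{2\,(M!)^{1/M}}{M}.$$

At $M=6$ we have $\gamma^M=46080/46656<1$. Passing from $M$ to $M+1$ multiplies this quantity by $2(M/(M+1))^M<1$. Thus $\gamma<1$ for all $M\ge6$. Put $\beta=-\frac12\ln\gamma$ and

$$w_u=\prod_{v=1}^u\Big(\frac{2\varphi(v)}{\gamma}\Big)^r,\qquad \|X\|=\max_{0\le u\le M}\frac{e_u(X)}{w_u}.$$

The factors increase with $v$, and $w_0=w_M=1$. Hence $e^{-O(r)}\le w_u\le1$, so $|X|\le L\|X\|$ and $\|X\|\le e^{O(r)}|X|$.

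A *clock round* consists of $2^r$ sweeps feeding a complete binary tree with $r$ layers of merges. It has $K=2^r(h+1)$ inputs $X_i$, all of which should be clocks.

**Lemma 2.** *The output $Z$ of a clock round satisfies*

$$\|Z\|\le\theta\sum_i\|X_i\|+\Lambda\Big(\sum_{i<i'}\|X_i\|\|X_{i'}\|+\zeta\Big),\qquad\theta=\frac{e^{-\beta r}}{K},\quad\Lambda=e^{O(r)},\tag{10}$$

*for every $\zeta\ge\delta$.*

*Proof.* Consider a merge $Y$ with inputs $X,X'$. Eq. (6) at time $(j,u)$, and Eqs. (3) and (4) at time $(j,0)$, give

$$
\begin{aligned}
e_u(Y)&\le\varphi(u)[e_u(X)+e_u(X')]+|X||X'|+\delta\qquad(1\le u\le M),\\
e_0(Y)&\le\sum_{u=2}^M[e_u(X)+e_u(X')]+|X||X'|+M\delta.
\end{aligned}\tag{11}
$$

In particular, $|Y|=O(|X|+|X'|+\delta)$. By Eqs. (8) and (9), the total error of a sweep is $\lesssim\delta$ plus the sum of the total errors of its inputs. Hence every sweep output and every merge has total error at most $e^{O(r)}(\delta+\sum|X_i|)$, with the sum over the inputs below it. The two inputs of a merge lie above disjoint sets of $X_i$. Every product $|X||X'|$ in Eq. (11) is therefore at most $e^{O(r)}E$, where

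$$E=\delta+\sum_{i<i'}\|X_i\|\|X_{i'}\|.$$

Let $S_u^{(l)}$ be the sum of $e_u$ over merge layer $l$, where layer 0 consists of the sweep outputs. For $1\le u\le M$,

$$S_u^{(0)}\lesssim w_{u-1}\sum_i\|X_i\|+e^{O(r)}E.$$

For $u\ge2$ this is Eq. (8). For $u=1$ it follows from Eq. (9) and $w_0=1$.

Iterating Eq. (11) gives $S_u^{(l)}\le\varphi(u)^lS_u^{(0)}+e^{O(r)}E$ for $l\le r$. Since $\varphi(u)^rw_{u-1}=(\gamma/2)^rw_u$,

$$e_u(Z)\lesssim(\gamma/2)^r\,w_u\sum_i\|X_i\|+e^{O(r)}E\qquad(1\le u\le M).$$

The same bound holds for $u=0$, by the second line of Eq. (11), the bounds on $S_u^{(r-1)}$ and $\varphi(u)\ge1/M$. Divide by $w_u$. Finally, $K\,r^{O(1)}(\gamma/2)^r=r^{O(1)}e^{-2\beta r}\le e^{-\beta r}$ for large $r$. ∎

**Negation without inhibition.** A *gate* is a selector whose output $V$ is the main input of a sweep, with shift $-1$. An early spike of $V$ moves to phase $M$ and is erased, so the clock spike at phase 1 takes its place. A late spike moves to phase 0 and survives. Early and late are exchanged, and the gate computes NOR.

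To quantify this, note that the main input at time $t$ is $V(t+1)$. For the output $Z$, Eq. (9) gives

$$g_j(Z,1)\lesssim g_j(V,0)+\operatorname{off}(V)+\sigma,\qquad g_j(Z,0)\lesssim g_j(V,1)+\sigma.$$

Combining this with Eq. (7), for any bits $b,b'$,

$$g_j\big(Z,\operatorname{NOR}(b,b')\big)\lesssim g_j(X,b)+g_j(X',b')+\operatorname{off}(X)+\operatorname{off}(X')+\sigma,\qquad\operatorname{off}(Z)\lesssim\sigma.\tag{12}$$

If $b=b'=1$, Eq. (7) allows the sum $g_j(X,1)+g_j(X',1)$ to be replaced by the product.

A *data round* is a complete binary tree with four layers of gates. Its $K=16$ inputs should all encode the same bit sequence, which is then also the intended output. The clock inputs of the gates are not counted among these inputs.

**Lemma 3.** *A data round satisfies Eq. (10) with $\|\cdot\|=\operatorname{err}$, for every $\zeta\le1$ that bounds $\sigma$ at all its gates.*

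*Proof.* By Eq. (12), every gate output has $\operatorname{off}\lesssim\zeta$ and $\operatorname{err}\lesssim\zeta+\sum\operatorname{err}(X_i)$, with the sum over the inputs below it. Fix a cycle $j$. The intended bit alternates between layers, so either the second or the third layer has all intended inputs equal to 1. The inputs of that layer are gate outputs and so have $\operatorname{off}\lesssim\zeta$. The product form of Eq. (12) gives, at its outputs,

$$g_j\lesssim\zeta+\sum_{i<i'}\operatorname{err}(X_i)\operatorname{err}(X_{i'}).$$

By Eq. (12), the remaining layers preserve this bound. The linear term of Eq. (10) is not needed. ∎

A clock or data *restorer* is a complete $K$-ary tree with $r$ layers of rounds of the corresponding kind. It has $K^r$ inputs.

**Lemma 4.** *Suppose that every round of a restorer with output $Z$ satisfies Eq. (10) with the same $\zeta\le e^{-r^{3/2}}$. Then*

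$$\|Z\|\le e^{-\beta r^2/2}\,\xi+e^{O(r)}\zeta$$

*in each of two cases.*

*(a) All inputs have $\|X_i\|\le\xi\le e^{-r^{3/2}}$.*

*(b) At most $r^6$ inputs are exceptional, they form a fraction at most $\xi$ of the inputs, and all other inputs have $\|X_i\|\le\zeta$.*

The proof is given in the Supplementary.

**Network of networks.** Indices $a$ are taken modulo $m$. A *clock source* of index $a$ is a clock restorer each of whose inputs is a separate selector with leaves $\mathsf C_{a-1}$ and $\mathsf B_a$. By Eq. (7), such a selector is a clock with error $\lesssim\operatorname{err}(\mathsf C_{a-1})+\operatorname{err}(\mathsf B_a)+\delta$. The leaf $\mathsf B_a$ serves only to make the topology strongly connected.

The register $\mathsf C_a$ is the root of a clock source of index $a$. The register $\mathsf B_a$ is the root of the following tree.

1. Write coordinate $a$ of $F$ as a NOR formula of size $O(1)$, and realize it with gates.
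2. Feed each occurrence of a variable $x_{a'}$ by its own data restorer, all of whose inputs are leaves $\mathsf B_{a'}$.
3. Feed every clock input of every gate, including those in the restorers, by its own clock source of index $a$.

Every non-leaf node of these $2m$ trees is a separate sub-network. Each tree contains $e^{O(r)}$ restorers and $e^{O(r^2)}$ nodes and leaves. Its height is at most $H=O(r^5)$.

Put $W=(H+1)(M+2)$, and let $Q=qL$ be the least multiple of $L$ above $2W$. For a node at depth $l$, local time $t$ stands for real time $t-2l$. An internal link of shift $s$ then has delay $2+s\in\{1,2,3\}$. A link from a leaf into a node at depth $l$ is given the delay $Q-2l\ge1$. Thus a leaf presents, at local time $t$, the activity of its register at real time $t-Q$.

A response depends only on the stimulations in the current and the preceding $M-1$ steps. Consequently, the output of a root at time $t$ is determined by

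- the registers at its leaves during the window $I_t=[t-Q-W,\;t-Q+W]$, and
- the random choices inside its tree during $[t-W,t]$.

The first interval ends before the second begins. After the preparation, neither interval reaches back to the arbitrary earlier history. When estimating the output at time $t$, we may replace the leaf trains outside $I_t$ by their targets, extended to negative cycles by arbitrary data bits and by clocks. The intended output is then exactly the target of the root.

The topology has the stated structure. The paths $\mathsf C_{a-1}\to\mathsf B_a\to\mathsf C_a$ join all registers in a closed walk, and every other sub-network lies on a path between registers. The delay of a path through a tree is $Q$ plus the sum of its shifts. Entering a lowest sweep of a clock source through a clock input instead of the main input therefore adds exactly one step. Hence the loop GCD is one.

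*Proof of (i).* Suppose that all steps in $I_t$ are accurate. Then the leaves have $\operatorname{err}\le3\eta$, and the inputs of every clock restorer have norm at most $e^{O(r)}\eta$. Lemmas 2 and 4(a), with $\zeta=\delta$, bound the error of every clock source, and hence every $\sigma$, by $e^{O(r)}(e^{-\beta r^2/2}\eta+\delta)$.

Take this bound as $\zeta$ in Lemmas 3 and 4(a) for the data restorers. Then apply Eq. (12) to the $O(1)$ gates of the formula. Every root satisfies

$$\operatorname{err}\le e^{O(r)}\big(e^{-\beta r^2/2}\,\xi+\delta\big)\tag{13}$$

with $\xi=\eta$. Since $\delta=e^{-\Theta(r^4)}$ and $\eta=e^{-r^3}$, this is at most $\eta$ for large $r$. Step $t$ is accurate, and induction proves (i). ∎

**Finite networks.** With fixed wiring, the erroneous neurons are correlated with one another and with the graph. We therefore bound the effect of every small set of them.

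Label the neurons of each sub-network by $1,\dots,N$, and fix a tree with $J=e^{O(r^2)}$ leaves. Tracing the links back from root neuron $v$ to leaf $i$ reaches a register neuron with label $\pi_i(v)$. The $\pi_i$ are independent uniform permutations, because every leaf has its own link. For a set $S$ of labels, call leaf $i$ *bad for $v$* if $\pi_i(v)\in S$. Call $v$ *overloaded* if it has more than $r^6$ bad leaves. Put $A=(k+2)(2W+1)=O(r^5)$.

**Lemma 5.** *With probability at least $1-e^{-\eta N/2}$, every $S$ with $|S|\le A\eta N$ overloads fewer than $\eta N/2$ root neurons.*

The proof, in the Supplementary, is the standard union bound for random expanders.

*Proof of (ii).* Fix a wiring for which Lemma 5 holds in all $2m$ trees. Condition on the history before time $t-W$, and suppose that all steps in $I_t$ were accurate. A given tree reads at most $k+2$ registers. Let $S$ contain the labels of the neurons in these registers that deviate from the target during $I_t$. Then $|S|\le A\eta N$.

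Distinct root neurons use disjoint non-leaf neurons. Their outputs at time $t$ are therefore conditionally independent, and each is the output of a stochastic tree with deterministic leaves.

Let $v$ be a root neuron that is not overloaded. Call an input of a restorer exceptional if it is a bad leaf, or a selector with a bad leaf. Let $\xi(v)\le1$ be the largest fraction of exceptional inputs in any restorer of its tree. The other inputs of a clock restorer have norm at most $e^{O(r)}\delta$. Lemmas 2 and 4(b), with $\zeta=e^{O(r)}\delta$, therefore bound every clock source, and every $\sigma$, by

$$e^{O(r)}\big(e^{-\beta r^2/2}\xi(v)+\delta\big)\le e^{-r^{3/2}}.$$

Take the left side as $\zeta$ for the data restorers, whose non-exceptional inputs have no error. Lemmas 3 and 4(b) and Eq. (12) give Eq. (13) with $\xi=\xi(v)$.

Each leaf is bad for exactly $|S|$ root neurons, so each restorer input is exceptional for at most $2|S|$ of them. There are $e^{O(r)}$ restorers, and hence $\sum_v\xi(v)\le e^{O(r)}|S|$. The expected number of wrong outputs among the neurons that are not overloaded is at most

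$$e^{O(r)}\big(e^{-\beta r^2/2}A\eta+\delta\big)N\le\eta N/4.$$

By Hoeffding's inequality [12], a sum of at most $N$ independent indicators exceeds its mean by $y$ with probability at most $e^{-2y^2/N}$. The number of these wrong outputs thus exceeds $\eta N/2$ with probability at most $e^{-\eta^2N/8}$. Otherwise, even if all overloaded neurons are wrong, the register is within $\eta$ of its target. A union bound over the $2m$ registers and the first inaccurate step proves (ii), with $c=\eta^2/8$. ∎

**Long periods and their limits.** We now prove the Corollary, taking $\eta_0=1/4$.

For (a), identify $\{0,1\}^m$, $m\ge2$, with the field of $2^m$ elements in the basis $1,\omega,\dots,\omega^{m-1}$, where $\omega$ generates the multiplicative group. Let $F$ be multiplication by $\omega$, the classical maximal-length shift register. Each coordinate depends on at most two variables, and every nonzero $x$ has period $2^m-1$. A period of the target must preserve the phase of the clocks and the times at which the encoded vector changes. The least period is therefore $Q(2^m-1)$. Take $m=\lfloor n/C\rfloor$. By (ii), sub-networks of size $N=O(n)$ already hold this oscillation for exponentially many periods with high probability.

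For (b), let $F$ be the cyclic shift of $m$ bits. It has at least $2^m/m$ orbits.

For (c), fix a deterministic linear-space Turing machine that decides a PSPACE-complete language. Such a machine exists by padding. On acceptance, let it return to its first cell and set a flag there. Encode each cell, together with the head state if present, by $O(1)$ bits. One step is then a map $F$ of bounded in-degree, and its topology and preparation can be written down in polynomial time. By (i), the flag register exceeds $3/4$ at phase 0 of some cycle if the machine accepts. Otherwise it stays below $1/4$ at that phase. ∎

Three elementary bounds show how far the result can go.

*The period.* Suppose that a periodic on-off pattern on some of $n$ sub-networks can be restarted from any window of $w$ steps. By this we mean that imposing the window, after a fixed history, keeps the corresponding rates in Eqs. (2) within $1/4$ of the pattern. Equal windows then have equal continuations, so the least period is at most $2^{wn}$. Our modes have this property with $w=2Q$. The longest period of such modes is therefore $2^{\Theta(n)}$.

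*The lifetime.* If $\varepsilon>0$, all neurons of a register fire at a given phase-2 step with conditional probability at least $(\varepsilon/M)^N$. The expected time to an inaccurate step is thus at most $L(M/\varepsilon)^N$. The exponential dependence on $N$ in (ii) cannot be improved.

*The response failures.* If $\varphi\equiv1$, Eqs. (2) give $1-R_g(t)\le(1-\varepsilon)[1-R_{g'}(t-\text{delay})]$ along every link. For $\varepsilon>0$, all rates in the same topology then tend to one.

## Discussion

The modes observed in ref. 1 belong to a model that, at weak noise, can carry out arbitrary finite computations. The GCD of the loops does not bound the period of these modes, and the topology alone does not select the mode. Unless P = PSPACE, no polynomial-time rule predicts the activity from the topology and the initial data. Response failures supply both negation and error correction. The latter works because the geometric mean of the response probability over the recovery time is below one half, which outweighs the doubling of stray spikes at each merge.

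The result concerns what the model permits, and says nothing about typical topologies. The constant $C$ is very large and $\varepsilon_0$ is very small. In particular, the proof covers the value $M=10$ of ref. 1 but not its noise level $\varepsilon=10^{-3}$. It also relies on discrete time. Longer memory ($\alpha>0$), continuously distributed delays and $2\le M\le5$ remain open.

# Supplementary

**Selectors and sweeps (proof of Lemma 1)**

First consider a filter with input $P=P_0$ and nodes $P_1,\dots,P_h$. Put $\kappa_0=\operatorname{off}(P)+\delta$. We claim that

$$\operatorname{off}(P_h)\lesssim\kappa_0,\qquad g_j(P_h,1)\lesssim1-P(j,0)+\kappa_0,\qquad g_j(P_h,0)\lesssim g_j(P,0)+\kappa_0.\tag{S1}$$

By Eqs. (3) and (4), every firing or stimulation probability in the chain at time $t$ is at most $P(t)+h\delta$. This gives the first bound.

By Eq. (4), each node then loses at most $Mh\kappa_0$ of the firing probability at $(j,0)$. Hence $1-P_i(j,0)\lesssim1-P(j,0)+\kappa_0$ for all $i$. Eq. (5), with $u=1$ and $\varphi(1)\le\rho$, gives

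$$P_i(j,1)\le\rho P_{i-1}(j,1)+\delta+1-P_{i-1}(j,0).$$

Iterating and using $\rho^h\le\delta$ proves the second bound.

For the third bound, $P_h(j,0)\le P(j,0)+h\delta$. By Eq. (4), each node loses at most $P(j,0)+Mh\kappa_0$ at time $(j,1)$. This proves Eq. (S1).

In a selector, the filter input $P$ is a merge. Eqs. (3) and (4) give $\operatorname{off}(P)\le\kappa$ and

$$
\begin{aligned}
1-P(j,0)&\le[1-X(j,0)][1-X'(j,0)]+M\kappa,\\
P(j,0)&\le X(j,0)+X'(j,0)+\delta,\\
1-P(j,1)&\le1-X(j,1)+X(j,0)+X'(j,0)+M\kappa.
\end{aligned}
$$

Together with Eq. (S1), these prove the assertions about the selector.

In a sweep, apply Eq. (6) to $Z_i$ at time $(j,u)$, $2\le u\le M$, with lag $u-1$. The shifted clock input equals $Y_i(j,0)$ at time $(j,1)$ and $Y_i(j,u-1)$ at time $(j,u)$. Since $\varphi(u-1)\le\rho$,

$$Z_i(j,u)\le\min\{1,\rho+e_0(Y_i)\}\,Z_{i-1}(j,u)+e_{u-1}(Y_i)+\delta.$$

Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. Hence

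$$\prod_{i\le l}\min\{1,\rho+e_0(Y_i)\}\le\rho^l+\sum_ie_0(Y_i).$$

For $l\in\{h-1,h\}$ it follows that

$$Z_l(j,u)\le\sum_ie_{u-1}(Y_i)+X(j,u)\sum_ie_0(Y_i)+(h+1)\delta.$$

The filter adds at most $h\delta$, which proves Eq. (8). It also follows that $\operatorname{off}(Z_{h-1})$, $\operatorname{off}(Z_h)$ and $\operatorname{off}(Z)$ are all $\lesssim\sigma$.

The stimulation probability $p_i$ of $Z_i$ satisfies

$$p_i(t)\le X(t)+\sum_{i'}Y_{i'}(t-1)+h\delta,$$

which is at most $X(t)+h\sigma$ unless $t$ has phase 1. Summing the losses allowed by Eq. (4) along the chain gives

$$1-Z_h(j,0)\lesssim1-X(j,0)+\sum_{u=2}^MX(j-1,u)+\sigma.$$

Eq. (S1) now yields the first part of Eq. (9).

For the second part, $p_h(j,0)\le X(j,0)+h\sigma$ and $p_h(j,1)\ge1-\sigma$. At phases $2,\dots,M$ we have $p_h\le\operatorname{off}(Z_{h-1})+\sigma\lesssim\sigma$. Eq. (4) gives $g_j(Z_h,0)\lesssim X(j,0)+\sigma$, and Eq. (S1) completes the proof. ∎

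**Iterated rounds (proof of Lemma 4)**

Enlarge $\Lambda=e^{O(r)}$ so that it bounds $K$ and every possible value of $\|\cdot\|$. Put $z=2\Lambda\zeta$, and call $a=\max(\|X\|-z,0)$ the *excess* of $X$. For large $r$, the assumption on $\zeta$ gives $\Lambda Kz\le\theta$ and $K\theta+\Lambda K^2z\le1/2$. Substituting $\|X_i\|\le a_i+z$ into Eq. (10) shows that the output of a round has excess

$$a\le2\theta\sum_ia_i+\Lambda\sum_{i<i'}a_ia_{i'}.\tag{S2}$$

It remains to bound the final excess by $e^{-\beta r^2/2}\xi$.

In case (a), induction shows that each layer multiplies the largest excess by at most $2K\theta+\Lambda K^2\xi\le3e^{-\beta r}<1$. For large $r$ we have $(3e^{-\beta r})^r\le e^{-\beta r^2/2}$, as required.

In case (b), put $\nu=\log_2(\Lambda^3/\theta)=O(r)$. We claim that an output in layer $l$ with $s$ exceptional inputs below it has excess

$$a\le\Lambda(3\theta)^ls^{1+\nu}.\tag{S3}$$

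This holds for $l=0$, where a non-exceptional input has excess zero. For the induction step, let the children have counts $s_i$ with sum $s$, and put $D=\Lambda(3\theta)^{l-1}s^\nu$. Then $a_i\le Ds_i$, so the linear term of Eq. (S2) is at most $2\theta Ds$.

In every pair of children, one has $s_i\le s/2$ and hence $a_i\le2^{-\nu}Ds_i$. The other has excess at most $\Lambda$. Each child occurs in at most $K\le\Lambda$ pairs, so the quadratic term is at most $\Lambda^32^{-\nu}Ds=\theta Ds$. This proves Eq. (S3).

At the root, $l=r$ and $s\le r^6$. Therefore

$$a\le sK^{-r}e^{-\beta r^2+O(r\log r)}\le e^{-\beta r^2/2}\xi.\qquad\blacksquare$$

**Random wiring (proof of Lemma 5)**

Put $\tau=\lceil\eta N/2\rceil$. The number of sets $S$ with $|S|\le A\eta N$ is at most $(e/(A\eta))^{A\eta N}\le\eta^{-2A\tau}$. The number of sets of $\tau$ root neurons is at most $(2e/\eta)^\tau\le\eta^{-2\tau}$.

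A uniform permutation maps $l$ specified labels into $S$ with probability at most $(|S|/N)^l$. Hence $\tau$ specified root neurons each have at least $r^6$ bad leaves with probability at most $(JA\eta)^{r^6\tau}$. Since $JA=e^{O(r^2)}\le\eta^{-1/2}$ and $A=O(r^5)$, the probability that the lemma fails is at most

$$\eta^{\tau(r^6/2-2A-2)}\le\eta^\tau\le e^{-\eta N/2}$$

for large $r$. ∎
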